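\documentclass[12pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GG}{\mathcal{G}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\begin{center}
{\Large\textbf{Minimax drift estimation in a non-ergodic Gaussian Vasicek-type model with unknown noise covariance}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the model $dX_t=\theta(\mu+X_t)dt+dG_t$, observed on $[0,T]$, when all that is known about the centered Gaussian noise is a bound $E[(G_t-G_s)^2]\le L^2|t-s|^{2\gamma}$, $0<\gamma<1$. The parameters range over a compact rectangle on which $\theta>0$ and $\mu\neq0$. The risk of an estimator $\widehat\theta_T$ is the worst-case root mean square of $X_T(\widehat\theta_T-\theta)/(L\theta^{1-\gamma})$ as $T\to\infty$. We prove that the minimax risk is $\min_{h>0}h^\gamma/(1-e^{-h})$, and that least squares has the larger risk $2\Gamma(1+\gamma)$. The minimum is attained by fitting the equation on a final window of length about $h/\theta$. These window estimators form a complete class: with risks maximized over $L$, every estimator is matched or beaten by a single window for all $\gamma$ at once. It follows that the exact price of not knowing $(L,\gamma)$ is the factor $e/(e-1)$. In contrast, the least squares estimator of $\mu$ is asymptotically minimax for every $(L,\gamma)$. We also obtain an almost sure error bound for $\theta$ whose constant is the best possible over the class.
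\end{abstract}

\noindent{\bf 2020 AMS Classification Numbers:} 60G15; 60G22; 62C07; 62C20; 62F12; 62M09.

\section{Introduction}

For $L>0$ and $\gamma\in(0,1)$, denote by $\GG(L,\gamma)$ the set of continuous centered Gaussian processes $G=\{G_t,t\ge0\}$ such that
\begin{itemize}
\item[$(\mathcal A_1)$] $G_0=0$ and $\|G_t-G_s\|_2\le L|t-s|^\gamma$ for all $s,t\ge0$.
\end{itemize}
Here $\|\cdot\|_q$ is the norm of $L^q(\Omega)$. We observe on $[0,T]$ the solution of
\begin{equation}\label{GV}
X_0=0,\qquad dX_t=\theta(\mu+X_t)dt+dG_t,
\end{equation}
and we wish to estimate $\theta>0$, $\mu$ and $\alpha:=\theta\mu$.

Write $\Sigma_t:=\int_0^tX_sds$. Es-Sebaiy and Es.Sebaiy \cite{EE} studied the least squares-type estimators (LSEs)
\begin{equation}\label{LSE}
\widetilde\theta_T=\frac{\frac12TX_T^2-X_T\Sigma_T}{T\int_0^TX_s^2ds-\Sigma_T^2},\qquad
\widetilde\alpha_T=\frac{X_T-\widetilde\theta_T\Sigma_T}{T},\qquad
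\widetilde\mu_T=\frac{\widetilde\alpha_T}{\widetilde\theta_T}.
\end{equation}
They derived strong consistency from $(\mathcal A_1)$, and a joint Cauchy-type and normal limit law from four further conditions on the covariance. The appeal of (\ref{LSE}) is that it can be computed without knowing the law of $G$. This suggests the question that we answer here. \emph{If $(\mathcal A_1)$ is all that one knows about the noise, should one use least squares? If not, what should one use?}

Our competitors are obtained by asking that the integrated equation, with the noise omitted, hold exactly on $[0,T]$ and on a final window $[T-\ell,T]$. For $h>0$ we take $\ell:=h/\widetilde\theta_T$, which gives the \emph{window estimators}
\begin{equation}\label{WE}
\theta^h_T=\frac{T(X_T-X_{T-\ell})-\ell X_T}{T(\Sigma_T-\Sigma_{T-\ell})-\ell\,\Sigma_T},\qquad
\alpha^h_T=\frac{X_T-\theta^h_T\Sigma_T}{T},\qquad
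\mu^h_T=\frac{\alpha^h_T}{\theta^h_T}.
\end{equation}
So that moments exist, each statistic in (\ref{LSE}) and (\ref{WE}) is set to $0$ when its formula is undefined or gives a value outside $[-T,T]$. Under our assumptions this convention is almost surely inactive for large $T$.

Fix a compact rectangle $\Theta\subset(0,\infty)\times(\R\setminus\{0\})$ with non-empty interior. We exclude $\mu=0$ because $G=0$ satisfies $(\mathcal A_1)$ and would then give $X=0$. A Cauchy-type limit has no second moment, so we replace the norming $e^{\theta T}$ by the observable quantity $X_T$, which has the same order. An estimator is any family $\widehat\theta=(\widehat\theta_T)$ of measurable functions of $\{X_t,t\le T\}$. We set
\begin{equation}\label{risk}
R_T(\widehat\theta;L,\gamma):=\sup_{\substack{(\theta,\mu)\in\Theta\\ G\in\GG(L,\gamma)}}\frac{\|X_T(\widehat\theta_T-\theta)\|_2}{L\theta^{1-\gamma}},\qquad
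r(\widehat\theta;\gamma):=\sup_{L>0}\limsup_{T\to\infty}R_T(\widehat\theta;L,\gamma),
\end{equation}
and
\[
k_\gamma(h):=\frac{h^\gamma}{1-e^{-h}},\qquad \kappa_\gamma:=\min_{h>0}k_\gamma(h).
\]
Our results are as follows.

\medskip
\noindent\emph{\underline{Known $L$ and $\gamma$}}:\\
The minimax value of $R_T$ converges to $\kappa_\gamma$. This limit is attained by $\theta^h$ with $h/(e^h-1)=\gamma$. The risk of $\widetilde\theta$ converges to $2\Gamma(1+\gamma)>\kappa_\gamma$. On the other hand, $\widetilde\mu$ and $\widetilde\alpha$ are asymptotically minimax (Theorems \ref{th-risk} and \ref{th-main}).

\medskip
\noindent\emph{\underline{Unknown $L$ and $\gamma$}}:\\
We have $r(\theta^h;\gamma)=k_\gamma(h)$. Conversely, for \emph{every} estimator $\widehat\theta$ there is a single $h$ such that $r(\widehat\theta;\gamma)\ge k_\gamma(h)$ for \emph{all} $\gamma$. This is our main result (Theorem \ref{th-main}). The window $h=1$ has risk $e/(e-1)$ for every $\gamma$, which is always less than that of least squares. No estimator stays within a factor smaller than $e/(e-1)$ of $\kappa_\gamma$ for all $\gamma$.

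\medskip
\noindent\emph{\underline{A fixed noise}}:\\
For $\mu\ne0$ and the optimal $h$, almost surely $|X_T(\theta_T^h-\theta)|\le(\kappa_\gamma+o(1))L\theta^{1-\gamma}\sqrt{2\log T}$. For any smaller constant there is one noise in $\GG(L,\gamma)$ under which every estimator violates the bound for almost every $\theta$ in some interval, even if the law of that noise is known (Theorem \ref{th-as}).

\medskip
These are worst-case statements. For a particular noise either $\widetilde\theta$ or $\theta^h$ may be the better estimator, as Section \ref{sect-appli} shows.

The function $k_\gamma$ has a simple origin. Changing $\theta$ by $a\theta/X_T$ changes the integrated drift by about $ae^{-\theta(T-t)}$. Such a change can hide in the noise as long as $a(1-e^{-\theta\ell})\le L\ell^\gamma$ for all $\ell$. The best window is the lag at which this constraint becomes tight.

Let us place these results among earlier ones. The LSEs were studied for $\mu=0$ in \cite{EEO} and for fractional Brownian motion (fBm) in \cite{XY}. Chen, Gao and Li \cite{CGL} extended the joint limit law of \cite{EE} to seven more Gaussian processes. Blumensaat \cite{Bl} treats least squares for discrete explosive autoregressions with dependent innovations. For fBm with known Hurst index, the maximum likelihood estimators are analyzed in \cite{TXY,LR}. All these works describe a given estimator under a given noise. Optimality theory for non-ergodic models with a known likelihood, including the use of random norming, is presented in \cite{BS}, and \cite[Appendix B]{SMTJR} gives finite-sample lower bounds for i.i.d.\ Gaussian innovations. We know of no earlier minimax or complete class theorem under $(\mathcal A_1)$.

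Several of our tools come from elsewhere. Fitting a line to two group averages, as in (\ref{WE}), goes back to Wald \cite{Wa}. The link between minimax risk and the largest signal that can be hidden is the theme of Donoho \cite{Do}. Cai and Low \cite{CL} study adaptation through pairs of classes. In those two papers the unknown function is the signal, while here it is the covariance of the noise. We pass from one class to two by a decomposition lemma of Lorentz and Shimogaki \cite{LS}, and from two classes to all of them by Helly's theorem on the line.

Section \ref{sect-aux} gives expansions of the estimators that are uniform over $\GG(L,\gamma)$. Section \ref{sect-main} contains the main theorems. Section \ref{sect-appli} compares the estimators for fractional, subfractional and bifractional noises. The decomposition lemma is proved in the Appendix.

\section{Notations and uniform expansions}\label{sect-aux}

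Let $G\in\GG(L,\gamma)$. Integrals of smooth deterministic functions against $dG$ are defined by integration by parts. Put
\[
Y_t:=\mu+X_t,\qquad \zeta_t:=\int_0^te^{-\theta s}dG_s,\qquad \zeta_\infty:=\theta\int_0^\infty e^{-\theta s}G_sds .
\]
Then
\begin{equation}\label{Y}
Y_t=e^{\theta t}(\mu+\zeta_t),\qquad \zeta_\infty-\zeta_t=\theta\int_t^\infty e^{-\theta s}(G_s-G_t)ds.
\end{equation}
In this section we assume that, for some $\delta>0$,
\begin{itemize}
\item[$(\mathcal B_\delta)$] $\delta\le\theta\le1/\delta$, $\ |\mu|\le1/\delta\ $ and $\ \|\mu+\zeta_\infty\|_2\ge\delta$.
\end{itemize}
Since $\|\mu+\zeta_\infty\|_2\ge|\mu|$, one $\delta$ serves for all $(\theta,\mu)\in\Theta$ and all $G$. The constants $C$ and $T_0\ge1$, and those implicit in $O(\cdot)$, are deterministic and depend only on $L,\gamma,\delta$ and $h$.

The leading error terms will be
\begin{align}
V_T&:=\int_0^Te^{-\theta(T-s)}dG_s=e^{-\theta T}G_T+\theta\int_0^Te^{-\theta u}(G_T-G_{T-u})du,\label{V}\\
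\Delta_T^h&:=\frac{\theta\,(G_T-G_{T-h/\theta})}{1-e^{-h}}.\label{Delta}
\end{align}
To control the remainders we use
\[
M_T:=1+\sup_{0\le s<t\le T}\frac{|G_t-G_s|}{(1\wedge(t-s))^{\gamma/2}},\qquad
\Omega_T:=\left\{|Y_T|\ge(TM_T)^{2/\gamma}\right\}.
\]

\begin{lemma}\label{lem-good}
Assume $(\mathcal A_1)$ and $(\mathcal B_\delta)$. Then
\begin{equation}\label{good}
\|M_T\|_q\le C_qT^\gamma\quad(q\ge1,\ T\ge1),\qquad P(\Omega_T^c)\le Ce^{-\delta T/3}\quad(T\ge T_0),
\end{equation}
where $C_q$ depends only on $q,L,\gamma$. Moreover, almost surely, $M_T/T\to0$, $e^{-\theta T}X_T\to\mu+\zeta_\infty\ne0$, and $\Omega_T$ occurs for all large $T$.
\end{lemma}

\begin{proof}
The process $T^{-\gamma}G_{T\cdot}$ belongs to $\GG(L,\gamma)$. By Kolmogorov's criterion \cite[Theorem I.2.1]{RY}, its $\gamma/2$-H\"older seminorm on $[0,1]$ has $L^q$ norm bounded in terms of $q,L,\gamma$. As $1\wedge(t-s)\ge(t-s)/T$, the first bound follows. It uses only $(\mathcal A_1)$.

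If $Z\sim\mathcal N(m,s^2)$ is not identically zero, then
\begin{equation}\label{anti}
P(|Z|\le x)\le Cx/\|Z\|_2,\qquad x>0.
\end{equation}
Indeed, for $s\ge|m|$ the density is at most $C/\|Z\|_2$. For $0<s<|m|$ and $x\le|m|/2$, the density on $[-x,x]$ is at most $s^{-1}e^{-m^2/(8s^2)}\le C/|m|$. The other cases are trivial.

By (\ref{Y}), $\|\zeta_\infty-\zeta_T\|_2\le Ce^{-\theta T}$, so $\|\mu+\zeta_T\|_2\ge\delta/2$ for $T\ge T_0$. Hence (\ref{anti}) and Markov's inequality give
\[
P(\Omega_T^c)\le P\big(|\mu+\zeta_T|\le e^{-\theta T/2}\big)+P\big((TM_T)^{2/\gamma}\ge e^{\theta T/2}\big)\le CT^{4/\gamma}e^{-\theta T/2}.
\]
Finally, let $\gamma<\gamma'<1$. The first bound with $q$ large and the Borel--Cantelli lemma show that $M_n\le n^{\gamma'}$ for all large integers $n$. Since $M_T$ is non-decreasing, $M_T/T\to0$, and therefore $\zeta_T\to\zeta_\infty$. By (\ref{anti}), $\mu+\zeta_\infty\ne0$ almost surely. The remaining claims follow from (\ref{Y}).
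\end{proof}

\begin{lemma}\label{lem-exp}
Assume $(\mathcal A_1)$ and $(\mathcal B_\delta)$, and let $T\ge T_0$. On $\Omega_T$,
\begin{equation}\label{path}
X_T(\widetilde\theta_T-\theta)=2\theta V_T+O(M_T/T),\qquad X_T(\theta^h_T-\theta)=\Delta_T^h+O(M_T/T).
\end{equation}
Moreover,
\begin{equation}\label{L2theta}
\|X_T(\widetilde\theta_T-\theta)-2\theta V_T\|_2+\|X_T(\theta^h_T-\theta)-\Delta^h_T\|_2\le CT^{\gamma-1}.
\end{equation}
If $(\widehat\theta_T,\widehat\alpha_T,\widehat\mu_T)$ denotes either (\ref{LSE}) or (\ref{WE}), then
\begin{equation}\label{L2mu}
\|T(\widehat\alpha_T-\alpha)-G_T\|_2+\|\theta T(\widehat\mu_T-\mu)-G_T\|_2\le C.
\end{equation}
\end{lemma}

\begin{proof}
Write $M=M_T$, $A=Y_T$ and $\overline Y=T^{-1}\int_0^TY_tdt$. We work first on $\Omega_T$, where $|A|\ge T^2M$. Solving (\ref{GV}) backwards from $T$ gives
\begin{equation}\label{back}
Y_t=Ae^{-\theta(T-t)}-U_t,\qquad U_t:=\int_t^Te^{-\theta(s-t)}dG_s .
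\end{equation}
Like $V_T$ in (\ref{V}), $U_t$ is an average of increments of $G$. Thus $|U_t|\le M$ and $|V_T|\le M$. It follows that $X_T=A(1+O(1/T))$, $\overline Y=O(|A|/T)$ and
\[
D:=\int_0^TY_t^2dt-T\overline Y^2=\frac{A^2}{2\theta}\big(1+O(1/T)\big).
\]
Formula (\ref{LSE}) reads $D\widetilde\theta_T=\frac12(A^2-\mu^2)-X_T\overline Y$, and (\ref{GV}) gives $X_T=\theta T\overline Y+G_T$. Therefore
\[
D(\widetilde\theta_T-\theta)=\tfrac12(A^2-\mu^2)-\theta\int_0^TY_t^2dt-G_T\overline Y .
\]
We substitute (\ref{back}) and use the identities
\[
Ae^{-\theta T}=\mu+U_0,\qquad 2\theta\int_0^Te^{-\theta(T-t)}U_tdt=V_T-e^{-\theta T}U_0 .
\]
This yields
\[
D(\widetilde\theta_T-\theta)=AV_T-\tfrac12U_0^2-\theta\int_0^TU_t^2dt-G_T\overline Y=A\big(V_T+O(M/T)\big),
\]
which proves the first expansion in (\ref{path}).

In particular $\widetilde\theta_T-\theta=O(M/|A|)=O(T^{-2/\gamma})$. Hence $\ell=h/\theta+O(T^{-2/\gamma})$ and $G_{T-\ell}-G_{T-h/\theta}=O(M/T)$. By (\ref{GV}) and (\ref{back}),
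\[
\theta_T^h-\theta=\frac{G_T-G_{T-\ell}-\ell G_T/T}{\int_{T-\ell}^TY_tdt-\ell\,\overline Y}
=\frac{G_T-G_{T-h/\theta}+O(M/T)}{\theta^{-1}A(1-e^{-h})(1+O(1/T))}.
\]
This proves the second expansion. Both estimators are bounded on $\Omega_T$, so the convention following (\ref{WE}) is inactive there.

On $\Omega_T^c$ that convention bounds the two differences in (\ref{L2theta}) by $CT(TM)^{2/\gamma}$. So (\ref{L2theta}) follows from (\ref{path}), (\ref{good}) and the Cauchy--Schwarz inequality. Together with (\ref{V}) and (\ref{Delta}), it gives $\|X_T(\widehat\theta_T-\theta)\|_2\le C$.

On $\Omega_T\cap\{M\le T\}$, the relation $T\widehat\alpha_T=X_T-\widehat\theta_T\Sigma_T$ and (\ref{GV}) give
\[
T(\widehat\alpha_T-\alpha)=G_T-(\widehat\theta_T-\theta)\Sigma_T,\qquad
\theta T(\widehat\mu_T-\mu)=G_T-X_T(\widehat\theta_T-\theta)/\widehat\theta_T .
\]
Here $|\Sigma_T|\le C|X_T|$ and $\widehat\theta_T\ge\delta/2$, and the resulting values of $\widehat\alpha_T$ and $\widehat\mu_T$ are bounded. The complementary event has probability decaying faster than any power of $T$, and on it the differences in (\ref{L2mu}) are $O(T^2+M)$. This proves (\ref{L2mu}).
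\end{proof}

\begin{lemma}\label{lem-k}
The function $k_\gamma$ is strictly convex in $\log h$ and tends to infinity at $0$ and at $\infty$. Its unique minimizer $h_\gamma$ solves $h/(e^h-1)=\gamma$, and every $h>0$ equals $h_\gamma$ for some $\gamma\in(0,1)$. Furthermore, $\kappa_\gamma\to1$ as $\gamma\to0$ or $\gamma\to1$, and
\begin{equation}\label{chain}
1<\kappa_\gamma\le k_\gamma(1)=\frac e{e-1}<2\Gamma(1+\gamma)\le2 .
\end{equation}
\end{lemma}

\begin{proof}
The derivative of $\log k_\gamma$ with respect to $\log h$ is $\gamma-h/(e^h-1)$, which increases strictly from $\gamma-1$ to $\gamma$. This gives the first two sentences. Next, $1-e^{-h}<1\wedge h\le h^\gamma$, so $\kappa_\gamma>1$. The limits follow from $\kappa_\gamma\le k_\gamma(h)$ with $h$ large, respectively small. Finally, $e/(e-1)<1.59$, while $0.88<\Gamma\le1$ on $[1,2]$.
\end{proof}

\section{Asymptotic optimality of the estimators}\label{sect-main}

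\subsection{Maximal risks}

For an estimator of $\mu$ or of $\alpha$, define $R_T$ as in (\ref{risk}), with the ratio replaced by $\theta T^{1-\gamma}\|\widehat\mu_T-\mu\|_2/L$ or by $T^{1-\gamma}\|\widehat\alpha_T-\alpha\|_2/L$.

\begin{theorem}\label{th-risk}
Let $\Theta$ be as in the Introduction, $L>0$, $\gamma\in(0,1)$ and $h>0$. As $T\to\infty$,
\begin{equation}\label{exact}
R_T(\theta^h;L,\gamma)\longrightarrow k_\gamma(h),\qquad R_T(\widetilde\theta;L,\gamma)\longrightarrow2\Gamma(1+\gamma).
\end{equation}
The risks of $\widetilde\mu$, $\mu^h$, $\widetilde\alpha$ and $\alpha^h$ converge to $1$, and every estimator of $\mu$ or of $\alpha$ satisfies $\liminf_TR_T\ge1$.
\end{theorem}

\begin{proof}
By $(\mathcal A_1)$ and Minkowski's inequality,
\begin{gather*}
\|\Delta_T^h\|_2\le L\theta^{1-\gamma}k_\gamma(h),\qquad \|G_T\|_2\le LT^\gamma,\\
\|V_T\|_2\le Le^{-\theta T}T^\gamma+L\theta\int_0^Te^{-\theta u}u^\gamma du .
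\end{gather*}
The last bound tends to $L\theta^{-\gamma}\Gamma(1+\gamma)$ uniformly on $\Theta$. Let $\xi\sim\mathcal N(0,1)$. All three bounds are equalities for $G_t=\xi L(T^\gamma-(T-t)_+^\gamma)$, which lies in $\GG(L,\gamma)$. Lemma \ref{lem-exp} now gives all the stated limits.

For the lower bound, fix $\theta$ and take $G_t=\xi LT^{\gamma-1}(t\wedge T)$, which also lies in $\GG(L,\gamma)$. On $[0,T]$,
\[
X_t=(\mu+\sigma_T\xi)(e^{\theta t}-1),\qquad \sigma_T:=LT^{\gamma-1}/\theta .
\]
So we observe one $\mathcal N(\mu,\sigma_T^2)$ variable, with $\mu$ in a fixed interval. Choose a smooth prior density that vanishes at the endpoints and has finite Fisher information $I$. By the van Trees inequality \cite{GL}, the maximal mean square error is at least $(\sigma_T^{-2}+I)^{-1}\sim\sigma_T^2$. As $\theta$ is fixed, the bound for $\alpha$ follows too.
\end{proof}

\subsection{Minimax risk and a complete class}

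The key step bounds the risks of one estimator on two classes at the same time.

\begin{lemma}\label{lem-two}
Let $(\theta_0,\mu)$ be an interior point of $\Theta$. For $i=0,1$, let $w_i>0$, $\gamma_i\in(0,1)$ and $L_i:=w_i\theta_0^{\gamma_i}$. Then every estimator $\widehat\theta$ satisfies
\begin{equation}\label{two}
\liminf_{T\to\infty}\sum_{i=0}^1w_iR_T(\widehat\theta;L_i,\gamma_i)\ \ge\ \Lambda:=\min_{h>0}\sum_{i=0}^1w_ik_{\gamma_i}(h).
\end{equation}
\end{lemma}

\begin{proof}
We construct one noise from each class so that the same path is explained by two different values of $\theta$. Constants in this proof do not depend on $T$, on the estimator, or on the variable $u$ below.

\emph{Step 1: splitting an exponential.} Put $\omega_i(t):=L_it^{\gamma_i}$. Fix $\rho\in(0,1)$ and let $a:=\rho\Lambda$. By the definition of $\Lambda$,
\[
f(t):=a(1-e^{-\theta_0t})\le\rho\,\omega_0(t)+\rho\,\omega_1(t).
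\]
Apply Lemma \ref{lem-split} with the functions $\rho\omega_i$ to write $f=f_0+f_1$ on $[0,T]$. Set $\psi_i(t):=f_i(T)-f_i(T-t)$. These functions are Lipschitz and non-decreasing, they vanish at $0$, and
\[
|\psi_i(t)-\psi_i(s)|\le\rho\,\omega_i(|t-s|),\qquad \psi_0'(t)+\psi_1'(t)=a\theta_0e^{\theta_0(t-T)}\quad\text{a.e.}
\]
Let $x_i(t):=\int_0^te^{\theta_0(t-s)}\psi_i'(s)ds$ and $b(t):=te^{\theta_0(t-T)}$. Then
\begin{equation}\label{xi}
x_i(t)-\theta_0\int_0^tx_i(s)ds=\psi_i(t),\qquad x_i\ge0,\qquad x_0+x_1=a\theta_0b .
\end{equation}

\emph{Step 2: two families of models.} Let $\xi\sim\mathcal N(0,1)$, let $W$ be an independent Brownian motion, and put $N_t:=e^{-\theta_0T/2}\int_0^tW_sds$. For $|u|\le T$ and $t\le T$, define
\[
\theta_u:=\theta_0+\frac{ue^{-\theta_0T}}{\mu},\qquad S^i_t:=(-1)^i\xi x_i(t)+N_t,\qquad G^{i,u}_t:=S^i_t-\theta_u\int_0^tS^i_sds,
\]
and keep $G^{i,u}$ constant after $T$. For large $T$ we have $(\theta_u,\mu)\in\Theta$.

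By (\ref{xi}), the process $G^{i,u}-(-1)^i\xi\psi_i$ has derivative $N'-\theta_uN-(-1)^i(\theta_u-\theta_0)\xi x_i$ on $[0,T]$. The $L^2(\Omega)$ norm of this derivative is at most $CT^2e^{-\theta_0T/2}$, which is less than $(1-\rho)\omega_i(T)/T$ for large $T$. By concavity, $t\,\omega_i(T)/T\le\omega_i(t)$ for $t\le T$. Hence $G^{i,u}\in\GG(L_i,\gamma_i)$. The solution of (\ref{GV}) with parameters $(\theta_u,\mu)$ and noise $G^{i,u}$ is
\[
X^{i,u}_t=\mu(e^{\theta_ut}-1)+S^i_t,\qquad t\le T .
\]

\emph{Step 3: linearization.} For every real $u$, let
\[
\overline X^{i,u}_t:=\mu(e^{\theta_0t}-1)+ub(t)+(-1)^i\xi x_i(t)+N_t .
\]
For $|u|\le T$ the difference $q_u:=X^{i,u}-\overline X^{i,u}$ is deterministic:
\[
q_u(t)=\mu e^{\theta_0t}\big(e^{(\theta_u-\theta_0)t}-1-(\theta_u-\theta_0)t\big).
\]
It satisfies $q_u(0)=q_u'(0)=0$ and $|q_u''|\le CT^4e^{-\theta_0T}$. Adding $q_u$ to $N$ amounts to adding $e^{\theta_0T/2}q_u'$ to $W$. So the Cameron--Martin theorem bounds the total variation distance between the laws on $C([0,T])$:
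\begin{equation}\label{TV}
d_{TV}\big(X^{i,u},\overline X^{i,u}\big)\le e^{\theta_0T/2}\|q_u''\|_{L^2(0,T)}\le CT^5e^{-\theta_0T/2}.
\end{equation}
On the other hand, the last identity in (\ref{xi}) gives the equality of paths
\begin{equation}\label{same}
\overline X^{0,u}=\overline X^{1,u+a\theta_0\xi}.
\end{equation}

\emph{Step 4: conclusion.} For a path $x$ and a constant $B>0$, put
\[
\lambda(x):=\frac{x_Te^{-\theta_0T}}{\mu},\qquad F(x,u):=B\wedge\big|x_T(\widehat\theta_T(x)-\theta_0)-\lambda(x)u\big| .
\]
For $|u|\le T$ we have $F(x,u)=B\wedge|x_T(\widehat\theta_T(x)-\theta_u)|$.

Now let $u$ be uniform on $[-T,T]$ and independent of $(\xi,W)$, and let $u':=u+a\theta_0\xi$. By (\ref{same}) and the triangle inequality,
\begin{equation}\label{tri}
B\wedge\big|\lambda(\overline X^{0,u})\,a\theta_0\xi\big|\le F(\overline X^{0,u},u)+F(\overline X^{1,u'},u').
\end{equation}
Here $\lambda(\overline X^{0,u})\to1$ in probability. The laws of $(u',\xi,W)$ and $(u,\xi,W)$ are at total variation distance at most $a\theta_0E|\xi|/(2T)$. Since $F$ is bounded, we may replace $u'$ by $u$ in the $L^2$ norm of the last term, at a cost $o(1)$. By (\ref{TV}) and Step 2,
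\[
\|F(\overline X^{i,u},u)\|_2\le\|F(X^{i,u},u)\|_2+o(1)\le(\theta_0w_i+o(1))\,R_T(\widehat\theta;L_i,\gamma_i)+o(1).
\]
Taking $L^2$ norms in (\ref{tri}), we find that the left side of (\ref{two}) is at least $\theta_0^{-1}\|B\wedge|a\theta_0\xi|\|_2$. It remains to let $B\to\infty$ and $\rho\to1$.
\end{proof}

\begin{theorem}\label{th-main}
Let $\Theta\subset(0,\infty)\times(\R\setminus\{0\})$ be a compact rectangle with non-empty interior, and let the risks be given by (\ref{risk}).
\begin{itemize}
\item[(i)] For all $L>0$ and $\gamma\in(0,1)$,
\[
\lim_{T\to\infty}\inf_{\widehat\theta}R_T(\widehat\theta;L,\gamma)=\kappa_\gamma=\lim_{T\to\infty}R_T(\theta^{h_\gamma};L,\gamma).
\]
\item[(ii)] For every estimator $\widehat\theta$ there exists $h>0$ such that
\[
r(\theta^h;\gamma)\le r(\widehat\theta;\gamma)\qquad\text{for all }\gamma\in(0,1).
\]
\item[(iii)] No window estimator can be improved: if $r(\widehat\theta;\gamma)\le r(\theta^h;\gamma)$ for all $\gamma$, then equality holds for all $\gamma$. In contrast, $r(\theta^1;\gamma)<r(\widetilde\theta;\gamma)$ for all $\gamma$.
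\item[(iv)] The price of adaptation is
\[
\min_{\widehat\theta}\ \sup_{0<\gamma<1}\frac{r(\widehat\theta;\gamma)}{\kappa_\gamma}=\frac e{e-1}.
\]
The estimator $\theta^h$ attains it if and only if $h=1$. For $\widetilde\theta$ the supremum equals $2$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Lemma \ref{lem-two} with both classes equal to $\GG(L,\gamma)$ gives $\liminf_TR_T(\widehat\theta;L,\gamma)\ge\kappa_\gamma$ for every family $(\widehat\theta_T)$. We apply this to a family that comes within $1/T$ of the infimum at each $T$. The upper bound is (\ref{exact}).

(ii) By (\ref{exact}), $r(\theta^h;\gamma)=k_\gamma(h)$. Write $r(\gamma):=r(\widehat\theta;\gamma)$. Values of $\gamma$ with $r(\gamma)=\infty$ impose no condition. For the others, let
\[
I_\gamma:=\{h>0:\ k_\gamma(h)\le r(\gamma)\}.
\]
By (i) and Lemma \ref{lem-k}, this is a compact interval containing $h_\gamma$.

We claim that any two of these intervals meet. Suppose instead that $I_{\gamma_0}$ lies strictly to the left of $I_{\gamma_1}$, and choose $h$ strictly between them. Then $r(\gamma_i)<k_{\gamma_i}(h)$ for $i=0,1$. Also $h_{\gamma_0}<h<h_{\gamma_1}$, so $k_{\gamma_0}'(h)>0>k_{\gamma_1}'(h)$. Choose $w_0,w_1>0$ such that $h$ is a critical point of $w_0k_{\gamma_0}+w_1k_{\gamma_1}$. This function is convex in $\log h$, so $h$ minimizes it. Lemma \ref{lem-two} then gives
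\[
w_0r(\gamma_0)+w_1r(\gamma_1)\ge w_0k_{\gamma_0}(h)+w_1k_{\gamma_1}(h),
\]
a contradiction. Compact intervals that meet pairwise have a common point, for instance the supremum of their left endpoints. Any such point proves (ii).

(iii) By (ii) there is $h'$ with $k_\gamma(h')\le r(\widehat\theta;\gamma)\le k_\gamma(h)$ for all $\gamma$. Taking $\gamma$ such that $h_\gamma=h$ forces $h'=h$. The claim about $\widetilde\theta$ follows from (\ref{exact}) and (\ref{chain}).

(iv) By (ii) it suffices to minimize over window estimators. We have $h^\gamma\le\max(1,h)$ and $\kappa_\gamma>1$, and $\kappa_\gamma\to1$ at both ends of $(0,1)$. Thus
\[
\sup_{0<\gamma<1}\frac{k_\gamma(h)}{\kappa_\gamma}=\frac{\max(1,h)}{1-e^{-h}}.
\]
The right side is strictly decreasing on $(0,1]$ and strictly increasing on $[1,\infty)$. In the same way, $\sup_\gamma2\Gamma(1+\gamma)/\kappa_\gamma=2$.
\end{proof}

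\begin{remark}
Theorems \ref{th-risk} and \ref{th-main} remain true if the noises in (\ref{risk}) must also satisfy the conditions $(\mathcal A_2)$--$(\mathcal A_5)$ of \cite{EE}, which concern limits of covariances at infinity. Indeed, let $G\in\GG(L',\gamma)$ with $L'<L$, and let $B^\gamma$ be an independent fBm. The process $G_{t\wedge T}+(L-L')B^\gamma_{(t-T)_+}$ agrees with $G$ on $[0,T]$, belongs to $\GG(L,\gamma)$, and inherits those conditions from $B^\gamma$. So the restricted risk lies between $(L'/L)R_T(\cdot\,;L',\gamma)$ and $R_T(\cdot\,;L,\gamma)$.
\end{remark}

\subsection{Almost sure rate}

The noises in Lemma \ref{lem-two} change with $T$ and with $\theta$. We now show that $\kappa_\gamma$ remains the best constant when the noise is fixed and its law is known.

\begin{theorem}\label{th-as}
Let $L>0$ and $\gamma\in(0,1)$.
\begin{itemize}
\item[(i)] For every $G\in\GG(L,\gamma)$, $\theta>0$, $\mu\ne0$ and $h>0$, almost surely,
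\[
\limsup_{T\to\infty}\frac{|X_T(\theta_T^h-\theta)|}{\sqrt{2\log T}}\le L\theta^{1-\gamma}k_\gamma(h).
\]
In particular, $\theta^h_T$ is strongly consistent.
\item[(ii)] For every $\theta_0>0$ and $\kappa<\kappa_\gamma$, there exist $G\in\GG(L,\gamma)$ and an open interval $J\subset(0,\infty)$ containing $\theta_0$ with the following property. Let $\alpha\ne0$, and let $\widehat\theta$ be any estimator, possibly depending on $\alpha$ and on the law of $G$. Then for Lebesgue-almost every $\theta\in J$, with $\mu=\alpha/\theta$, almost surely,
\[
\limsup_{T\to\infty}\frac{|X_T(\widehat\theta_T-\theta)|}{\sqrt{2\log T}}\ge L\theta^{1-\gamma}\kappa .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) By Lemma \ref{lem-good} and (\ref{path}), it suffices to bound $\Delta^h_T$. Its standard deviation is at most $\sigma:=L\theta^{1-\gamma}k_\gamma(h)$. The class $\GG(L,\gamma)$ is invariant under $G\mapsto G_{s+\cdot}-G_s$, so (\ref{good}) gives $E\sup_{n\le T\le n+1}|\Delta_T^h|\le C$ for $n\ge h/\theta$. By the Borell--TIS inequality \cite[Theorem 2.1.1]{AT},
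\[
P\Big(\sup_{n\le T\le n+1}|\Delta_T^h|>C+x\Big)\le2e^{-x^2/(2\sigma^2)}.
\]
We take $x=(1+\varepsilon)\sigma\sqrt{2\log n}$, apply the Borel--Cantelli lemma and let $\varepsilon\to0$.

(ii) Choose $\rho\in(0,1)$ with $\rho^5\kappa_\gamma\ge\kappa$. Put $a:=\rho L\theta_0^{-\gamma}\kappa_\gamma$, $\varepsilon:=(1-\rho)L$ and $\mathcal Lf:=f''+2f'+f$.

\emph{Step 1: a smooth bump.} Let $\chi$ be a smooth probability density supported in $[0,\theta_0^{-1}\log(1/\rho)]$. For $c\in(0,1)$, let
\[
\phi:=a\,\chi*\big(e^{-\theta_0|\cdot|}-c\big)_+ .
\]
This function is smooth with compact support, $0\le\phi\le a$, and
\[
|\phi(t)-\phi(s)|\le a(1-e^{-\theta_0|t-s|})\le\rho L|t-s|^\gamma .
\]
For $t\le0$,
\[
\phi(t)=a'e^{\theta_0t}-a\,\chi*\big(e^{-\theta_0|\cdot|}\wedge c\big)(t),\qquad a':=a\int\chi(s)e^{-\theta_0s}ds\ge\rho a .
\]
As $c\to0$, the last convolution and its first two derivatives tend to $0$ in $L^2(\R)$. Consider the continuous function
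\[
\mathcal I(\theta):=\frac1{(a'\theta_0)^2}+\frac1{\varepsilon^2}\int_{-\infty}^0\Big(\mathcal L\Big[\frac{e^{\theta t}}\theta-\frac{\phi(t)}{a'\theta_0}\Big]\Big)^2dt,\qquad\theta>0 .
\]
At $\theta=\theta_0$ the integral tends to $0$ with $c$, and $a'\theta_0\ge\rho^2L\theta_0^{1-\gamma}\kappa_\gamma$. We can therefore fix $c$, and then $J$, such that
\begin{equation}\label{info}
\mathcal I(\theta)^{-1/2}\ge\rho^3L\theta^{1-\gamma}\kappa_\gamma,\qquad\theta\in J.
\end{equation}

\emph{Step 2: the noise.} Choose $S>0$ such that $\phi$ vanishes outside $[-S,S]$. Then choose $\tau\ge2S+1$ such that $2a\le\rho L(\tau-2S)^\gamma$. Let $\xi_1,\xi_2,\dots$ be independent $\mathcal N(0,1)$ variables and $W$ an independent Brownian motion. Define
\[
G_t:=\sum_{k\ge1}\xi_k\phi(t-k\tau)+\varepsilon N_t,\qquad N_t:=\int_0^t(t-s)e^{-(t-s)}dW_s .
\]
If $|t-s|<\tau-2S$, at most one term contributes to the increment of the sum between $s$ and $t$. Otherwise that increment has norm at most $2a$. In both cases its norm is at most $\rho L|t-s|^\gamma$. The process $N$ is continuously differentiable, with $\|N_t\|_2\le\frac12$ and $\|N'_t\|_2\le\frac12$. Hence $\|N_t-N_s\|_2\le1\wedge|t-s|\le|t-s|^\gamma$, and $G\in\GG(L,\gamma)$.

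\emph{Step 3: the posterior law.} Fix $\alpha\ne0$. Let $\theta\sim\mathcal N(0,1)$ be independent of $(\xi_k)$ and $W$, and let $dX_t=(\alpha+\theta X_t)dt+dG_t$, $X_0=0$. The process $Z:=\mathcal L\Sigma=X'+2X+\Sigma$ generates the same filtration as $X$. Since $dN'_t+(2N'_t+N_t)dt=dW_t$, we have $Z_0=\alpha$ and
\[
dZ_t=\beta_tdt+\varepsilon dW_t,\qquad \beta_t:=\theta Z_t+\alpha(2+t)+\sum_{k\ge1}\xi_kg_k(t),
\]
where $g_k(t):=(\mathcal L\phi)(t-k\tau)$. Only $\xi_1,\dots,\xi_n$ act on $[0,n\tau]$. Given these variables and $\theta$, the law of $Z$ on this interval has density
\[
\exp\Big(\frac1{\varepsilon^2}\int_0^{n\tau}\beta_tdZ_t-\frac1{2\varepsilon^2}\int_0^{n\tau}\beta_t^2dt\Big)
\]
with respect to the law of $\alpha+\varepsilon W$, by Girsanov's theorem \cite[Chapter 7]{LiS}. The exponent is quadratic in $(\theta,\xi_1,\dots,\xi_n)$. By Bayes' formula, this vector is conditionally Gaussian given $\{X_t,t\le n\tau\}$, and its inverse covariance matrix has the quadratic form
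\[
Q_n(y,x)=y^2+|x|^2+\frac1{\varepsilon^2}\int_0^{n\tau}\Big(yZ_t+\sum_{k=1}^nx_kg_k(t)\Big)^2dt .
\]
By the Schur complement formula, the conditional variance $s_n^2$ of $\theta$ satisfies $s_n^{-2}=\min_{x\in\R^n}Q_n(1,x)$.

We now work on $\{\theta\in J\}$. By Lemma \ref{lem-good}, $e^{-\theta t}X_t$ has a non-zero limit almost surely. Also $G'_t=o(t)$, because $\xi_k=o(k)$ and $W_t=o(t)$. Hence $Z_t/X_t\to\theta+2+1/\theta$. By dominated convergence, the functions $t\mapsto\mathbf 1_{\{t\ge-n\tau\}}Z_{n\tau+t}/X_{n\tau}$ converge to $\mathcal L[e^{\theta t}/\theta]$ in $L^2(-\infty,0)$.

Take $x_n=-X_{n\tau}/(a'\theta_0)$ and $x_k=0$ for $k<n$ in $Q_n(1,x)$. This gives
\begin{equation}\label{sn}
\limsup_{n\to\infty}\,(X_{n\tau}s_n)^{-2}\le\mathcal I(\theta).
\end{equation}
All the $g_k$ vanish on $[n\tau-S-1,n\tau-S]$. Keeping only this part of the integral in $Q_n$ shows that $\liminf_n(X_{n\tau}s_n)^{-2}>0$. Thus $e^{\theta n\tau}s_n$ stays between two positive random constants.

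\emph{Step 4: infinitely many large errors.} For $j\ge2$ let $n_j:=\lfloor j^{1/\rho^2}\rfloor$, $T_j:=n_j\tau$, $\mathcal F_j:=\sigma(X_t,t\le T_j)$ and $z_j:=\rho\sqrt{2\log j}$. Given $\mathcal F_j$, the law of $\theta$ is $\mathcal N(m_j,\sigma_j^2)$ with $\sigma_j:=s_{n_j}$. Define
\begin{align*}
A_j&:=\{|\widehat\theta_{T_j}-m_{j+1}|\ge z_j\sigma_j-\sigma_{j+1}\log j\}\in\mathcal F_{j+1},\\
B_j&:=\{|\theta-m_{j+1}|>\sigma_{j+1}\log j\}.
\end{align*}
Then $\{|\widehat\theta_{T_j}-\theta|\ge z_j\sigma_j\}\subset A_j\cup B_j$. Among intervals of a given length, the one centered at the mean has the largest Gaussian measure. Therefore
\[
P(A_j\mid\mathcal F_j)\ge P(|\xi_1|\ge z_j)-P(|\xi_1|>\log j),
\]
and the sum of the right side over $j$ diverges. By L\'evy's conditional Borel--Cantelli lemma, infinitely many $A_j$ occur almost surely. Only finitely many $B_j$ occur, since $\sum_jP(B_j)<\infty$. So, infinitely often,
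\[
|\widehat\theta_{T_j}-\theta|\ge z_j\sigma_j-2\sigma_{j+1}\log j .
\]
The gaps $n_{j+1}-n_j$ grow like a positive power of $j$. By Step 3, $\sigma_{j+1}\log j=o(\sigma_j)$ on $\{\theta\in J\}$. Moreover $z_j\sim\rho^2\sqrt{2\log T_j}$. With (\ref{info}) and (\ref{sn}) we conclude that, almost surely on $\{\theta\in J\}$,
\[
\limsup_{j\to\infty}\frac{|X_{T_j}(\widehat\theta_{T_j}-\theta)|}{\sqrt{2\log T_j}}\ge\rho^5L\theta^{1-\gamma}\kappa_\gamma .
\]
The law of $\theta$ has a positive density, so Fubini's theorem completes the proof.
\end{proof}

\section{Applications to fractional-type Vasicek processes}\label{sect-appli}

We now compare $\theta^h$ and $\widetilde\theta$ under the three noises treated in \cite{EE}. Here $\mu=0$ is allowed. All three cases follow from one statement.

\begin{proposition}\label{prop-appli}
Let $\theta>0$, $\mu\in\R$, $h>0$ and $G\in\GG(L,\gamma)$. Assume that, for $s,t>0$,
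\[
E(G_sG_t)>0,\qquad E[(G_t-G_s)^2]=\sigma^2|t-s|^{2\gamma}+\Phi(t,s),
\]
where $\sigma>0$ and $\Phi$ is smooth on $(0,\infty)^2$ and homogeneous of degree $2\gamma$. Then, as $T\to\infty$,
\[
\frac{X_T(\theta^h_T-\theta)}{\sigma\theta^{1-\gamma}}\overset{Law}{\longrightarrow}\mathcal N\big(0,k_\gamma(h)^2\big),\qquad
\frac{X_T(\widetilde\theta_T-\theta)}{\sigma\theta^{1-\gamma}}\overset{Law}{\longrightarrow}\mathcal N\big(0,2\Gamma(2\gamma+1)\big).
\]
\end{proposition}

\begin{proof}
Positivity of the covariance gives $E\zeta_\infty^2>0$, so $(\mathcal B_\delta)$ holds for some $\delta$. By (\ref{L2theta}), we only need the limiting variances of the centered Gaussian variables $\Delta^h_T$ and $V_T$.

The function $\Phi$ is symmetric and vanishes on the diagonal, so its gradient vanishes there too. By homogeneity, $\Phi(T-u,T-v)=O(T^{2\gamma-2})$ for fixed $u,v$. This gives the variance of $\Delta_T^h$. By (\ref{V}) and dominated convergence,
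\[
EV_T^2\longrightarrow\frac{\sigma^2\theta^2}2\int_0^\infty\!\!\int_0^\infty e^{-\theta(u+v)}\big(u^{2\gamma}+v^{2\gamma}-|u-v|^{2\gamma}\big)dudv=\frac{\sigma^2\Gamma(2\gamma+1)}{2\theta^{2\gamma}}.\qedhere
\]
\end{proof}

The table gives rounded values of the constants.
\begin{center}
\begin{tabular}{l|ccccc}
$\gamma$&0.1&0.3&0.5&0.7&0.9\\ \hline
optimal window $h_\gamma$&3.61&2.06&1.26&0.68&0.21\\
minimax risk $\kappa_\gamma$&1.17&1.42&1.57&1.55&1.30\\
LSE, worst case: $2\Gamma(1+\gamma)$&1.90&1.79&1.77&1.82&1.92\\
LSE, Proposition \ref{prop-appli}: $\sqrt{2\Gamma(2\gamma+1)}$&1.36&1.34&1.41&1.58&1.83
\end{tabular}
\end{center}

\subsection{Fractional noise}

The fBm with Hurst index $H\in(0,1)$ satisfies the assumptions with $\gamma=H$, $L=\sigma=1$ and $\Phi=0$. For Brownian motion, least squares has the smaller asymptotic variance. However, the ratio $\kappa_H^2/(2\Gamma(2H+1))$ of the asymptotic variances of $\theta^{h_H}$ and $\widetilde\theta$ tends to $1/2$ as $H\to0$ and to $1/4$ as $H\to1$. So for very rough or very persistent fBm, the minimax estimator beats least squares under the fBm itself.

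\subsection{Subfractional noise}

The subfractional Brownian motion with $H\in(0,1)$ has covariance $t^{2H}+s^{2H}-\frac12((t+s)^{2H}+|t-s|^{2H})$. This covariance is positive, and the process belongs to $\GG(\sqrt2,H)$; see \cite{BGT}. Proposition \ref{prop-appli} applies with
\[
\gamma=H,\qquad\sigma=1,\qquad\Phi(t,s)=(t+s)^{2H}-2^{2H-1}(t^{2H}+s^{2H}).
\]
The comparison is therefore the same as for fBm.

\subsection{Bifractional noise}

The bifractional Brownian motion with $H\in(0,1)$ and $K\in(0,1]$ has the positive covariance $2^{-K}((t^{2H}+s^{2H})^K-|t-s|^{2HK})$. Here
\[
\gamma=HK,\qquad\sigma^2=2^{1-K},\qquad\Phi(t,s)=t^{2HK}+s^{2HK}-2^{1-K}(t^{2H}+s^{2H})^K .
\]
By concavity of $x\mapsto x^K$ we have $\Phi\le0$, so $(\mathcal A_1)$ holds with $L=\sigma$. Proposition \ref{prop-appli} applies, and the comparison is that of the fBm with index $HK$.

\section{Appendix: A decomposition lemma}

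The following is a form of a lemma of Lorentz and Shimogaki \cite{LS}. We include a proof of the version that we use.

\begin{lemma}\label{lem-split}
Let $f,\omega_0,\omega_1$ be continuous, concave and non-decreasing on $[0,T]$, and zero at $0$. Assume that $f$ is Lipschitz and $f\le\omega_0+\omega_1$. Then $f=f_0+f_1$, where $f_i(0)=0$ and
\[
0\le f_i(t)-f_i(s)\le\min\{\omega_i(t-s),\,f(t)-f(s)\},\qquad0\le s\le t\le T .
\]
\end{lemma}

\begin{proof}
Let $x,y^0,y^1\in\R^n$ be the vectors of increments of $f,\omega_0,\omega_1$ on the grid of step $T/n$. Their entries are non-negative and non-increasing. For each $k$, the sum of the first $k$ entries of $x$ is at most that of $y^0+y^1$. By the theorem on weak majorization \cite[Theorem 2.C.4]{MOA}, $x=\Pi(y^0+y^1)$ for a non-negative matrix $\Pi$ whose row and column sums are at most $1$.

Put $x^i:=\Pi y^i$, so that $x^0+x^1=x$ and $0\le x^i\le x$. A sum of $k$ entries of $x^i$ has the form $\sum_jc_jy^i_j$ with $0\le c_j\le1$ and $\sum_jc_j\le k$. It is therefore at most $y^i_1+\dots+y^i_k=\omega_i(kT/n)$. So the piecewise linear functions starting at $0$ with increments $x^i$ satisfy the conclusion at the grid points. Their Lipschitz constants do not exceed that of $f$. The Arzel\`a--Ascoli theorem gives $f_0$ and $f_1$ as uniform limits along a subsequence.
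\end{proof}

\end{document}
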